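\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\En}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Dud}{\mathfrak{D}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\fresh}{\mathrm{fresh}}
\newcommand{\stale}{\mathrm{stale}}
\newcommand{\ind}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{Online Learning: The Effective Sample Size of an Adversary\\ and the Power of Feedback}
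\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Between i.i.d.\ data and worst-case data lies a large family of restricted adversaries, and one would like to measure their power without reference to a particular function class. We give such a measure for every adversary whose moves obey an arbitrary history-dependent constraint and then pass through an arbitrary noisy channel. The measure is a number $n$, the effective sample size, defined through binary trees of disjoint sets. For every bounded real-valued class, the minimax regret per round is at most the classical Rademacher error for $n$ examples, up to a factor $O(\log^3 (2n))$. A class of thresholds shows that $n$ cannot be increased by more than logarithmic factors. In particular, at every rate between $\sqrt T$ and $T$, no class of VC dimension $d$ is harder than thresholds by more than $\sqrt d$ and logarithmic factors. We then show that this fails once the noise is fed back into the constraint. For every $d$ there is a Markov adversary with two actions against whom all classes of VC dimension $d$ have regret $O(\sqrt{dT})$, while some class of dimension $d+1$ has regret at least $T-1$. A similar separation holds with half-spaces as the hard class.
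\end{abstract}

\section{Introduction}
\label{sec:intro}

Rakhlin, Sridharan and Tewari \cite{RST11} proposed to study the range between statistical and worst-case learning by restricting the adversary. Their restrictions may be stochastic, as in smoothed analysis, and may depend on the history, as when the adversary has a budget or must move slowly. They showed that a very small amount of noise makes thresholds learnable, although thresholds have infinite Littlestone dimension \cite{Lit88,BPS09}. They also asked whether the value of the game can be used to tell when one adversary is more powerful than another. The present paper takes up this question for supervised learning with unrestricted labels.

Most of the progress since then concerns restrictions \emph{without memory}, where the adversary picks a distribution from the same set $\mathcal U$ on every round. Regret bounds in terms of VC and fat-shattering dimensions are known when $\mathcal U$ has bounded density ratios \cite{HRS21,BDGR22}, and there are extensions to bounded $f$-divergences \cite{BP23}. Blanchard and Kpotufe \cite{BK25} characterized the learnable pairs $(\F,\mathcal U)$ for binary classes $\F$. Closest to our work, Blanchard, Shetty and Rakhlin \cite{BSR26} proved that all VC classes are learnable against $\mathcal U$ if and only if all threshold classes are, and that this happens exactly when $\mathcal U$ is uniformly absolutely continuous with respect to one base measure. They also bounded the regret through the number of disjoint sets on which $\mathcal U$ can place substantial mass.

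For restrictions with memory, the results we know of give sufficient conditions. Raman and Tewari \cite{RT24} showed that VC classes are learnable on a set of sequences whose future can be predicted with few mistakes. Voitovych et al.\ \cite{VSGR26} studied dependent processes that the learner can simulate.

With memory there need not be a useful base measure, and an adversary can be weak for quite different reasons. Suppose he chooses one bit per round, and the $t$-th instance consists of $t$ and some of the bits chosen so far. Let $1\ll k\ll T$. If the instance shows only the last $k$ bits, VC classes are learnable because there are few possible instances. If it shows all but the last $k$ bits, they are learnable because instances are known $k$ rounds ahead. A general constraint can mix the two effects on all time scales, and can combine them with noise.

Our first result is that a single number accounts for all of this. We call an adversary \emph{open-loop} if his sequence of moves is constrained in an arbitrary way and each move is turned into an instance by a noisy channel. To such an adversary and a horizon $T$ we attach an \emph{effective sample size} $n\in\{1,\dots,T\}$, whose definition involves no function class. Writing $\Val_T$ for the minimax regret and $\Rad_n$ for the classical Rademacher complexity, we prove that
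\begin{align}
\label{eq:intro}
\frac{\Val_T(\F)}{T}\le C\log^3(2n)\,\frac{\Rad_n(\F)}{n}\ \text{ for every class }\F,
\qquad
\frac{\Val_T(\F)}{T}\ge\frac1{2\sqrt n}\ \text{ for some threshold class }\F .
\end{align}
Playing against the adversary is thus essentially no harder than learning from $n$ examples. The logarithm involves $n$ rather than $T$, so the bounds remain informative when the regret is barely sublinear. The equivalence between threshold and VC learnability of \cite{BSR26} is thereby extended to adversaries with memory, to real-valued classes, and to rates.

The framework of \cite{RST11} also allows the restriction to depend on the \emph{realized} instances, so that the noise feeds back into the constraint. Our second result is that thresholds then cease to be a sufficient test, and so do the classes of any fixed VC dimension. For an open-loop adversary, the smallest VC dimension of an unlearnable binary class is either $1$ or infinite. For Markov adversaries it takes every integer value $d+1\ge2$, and the regret can jump from the i.i.d.\ rate at dimension $d$ to $T-1$ at dimension $d+1$.

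The proof of \eqref{eq:intro} separates instances that could have been forecast at some earlier time from those that could not. The second kind are used to build a hard threshold problem, by an argument in the spirit of random tree codes \cite{Fano63}. For the first kind we use rejection sampling, as in \cite{HRS21,BDGR22,BP23}, and then encode each function by a sparse set of labeled \emph{future} instances. This encoding treats all time scales at once. It is built from the one-inclusion predictor \cite{HLW94,BL98,AHHM21} and the minimax approach to sample compression \cite{MY16}. Earlier constructions of sequential covers from short advice appear in \cite{BPS09,WHGS22}.

As in \cite{RST11}, the restriction is known to the learner and computation is not considered. Learners that do not know a memoryless restriction are studied in \cite{Bla25,BSR26}. We do not claim that the powers of the logarithm are optimal, and sharper bounds are known in special cases.

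The paper proceeds as follows. Section~\ref{sec:value} defines the game. Section~\ref{sec:trees} introduces the effective sample size and states the main theorem, whose upper bound is developed in Section~\ref{sec:fresh}. Section~\ref{sec:examples} characterizes learnability and treats two examples. Section~\ref{sec:feedback} is about feedback. The longer proofs are in the Appendix. Throughout, $C$ and $c$ denote positive universal constants, and $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.

\section{Value of the Game}
\label{sec:value}

Let $\X$ be a standard Borel space. A \emph{class} is a nonempty countable set $\F$ of measurable functions $\X\to[-1,1]$. It is \emph{binary} if its functions take values in $\{\pm1\}$. Countability, here and below, only serves to keep suprema measurable.

\begin{definition}
An \emph{open-loop adversary} consists of a countable set $\Z$ of moves, a distribution $p_z$ on $\X$ for each $z\in\Z$, and a nonempty set of finite strings over $\Z$, called \emph{legal}. Every prefix of a legal string is legal, and every legal string has a legal extension by one move.
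\end{definition}

On round $t$ the adversary picks $z_t$ so that $z_{1:t}$ is legal, and $x_t\sim p_{z_t}$ is drawn. The learner observes both and predicts $\hat y_t\in[-1,1]$. The adversary then picks any label $y_t\in\{\pm1\}$. The value of the game is
\begin{align*}
\Val_T(\F)=\sup_{z_1}\En_{x_1}\inf_{\hat y_1}\max_{y_1}\cdots\sup_{z_T}\En_{x_T}\inf_{\hat y_T}\max_{y_T}\left[\sum_{t=1}^T|\hat y_t-y_t|-\inf_{f\in\F}\sum_{t=1}^T|f(x_t)-y_t|\right].
\end{align*}
The ways of generating instances singled out in \cite{RST11} are all open-loop.
\begin{itemize}
\item For the \emph{worst-case} adversary, the $p_z$ are point masses and all strings are legal.
\item For a \emph{constrained} adversary, the $p_z$ are point masses and the legal strings are arbitrary.
\item For a \emph{smoothed} adversary, $p_z$ is the law of a noisy copy of $z$ and all strings are legal. Arbitrary $p_z$ give the model of \cite{BK25,BSR26}.
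\item For the \emph{hybrid} adversary of \cite{LM09}, there is one move and the instances are i.i.d.
\end{itemize}
The simplest restrictions outside this family are the following.

\begin{definition}
A \emph{Markov adversary} consists of a law for $x_1$ and two transition kernels $P^+,P^-$ on $\X$. On round $t\ge2$ he picks $z_t\in\{+,-\}$, and $x_t\sim P^{z_t}(\cdot|x_{t-1})$. The rest of the game is unchanged.
\end{definition}

In both models the value is exactly a Rademacher average. The proof is the classical equalizer argument \cite{CFH97}.

\begin{lemma}
\label{lem:value}
For an open-loop or Markov adversary,
\begin{align}
\label{eq:value}
\Val_T(\F)=\sup\ \En\left[\sup_{f\in\F}\sum_{t=1}^T\epsilon_tf(x_t)\right].
\end{align}
The outer supremum is over \emph{strategies}, which choose each allowed move $z_t$ as a measurable function of $x_{1:t-1}$ and $\epsilon_{1:t-1}$. Randomized strategies give the same supremum.
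\end{lemma}

We compare the value with the classical, non-sequential complexity
$$\Rad_n(\F)=\sup_{x_1,\dots,x_n\in\X}\En\left[\sup_{f\in\F}\sum_{i=1}^n\epsilon_if(x_i)\right].$$
We use two standard facts about a family of sets of VC dimension at most $d$. In $L_1$ of any probability measure it has a $\delta$-cover, made of its own members, of size at most $c_d\delta^{-d}$ for $\delta\le1$, where $c_d=e(d+1)(2e)^d$ \cite{Hau95}. Consequently, by Dudley's bound, the corresponding binary class has $\Rad_n\le C\sqrt{dn}$.

\section{Search Trees and the Effective Sample Size}
\label{sec:trees}

Until Section~\ref{sec:feedback} the adversary is open-loop. We measure his power by how well he can run a binary search, when each step of the search may take many rounds. Let $\varphi(m)=\min\{m,\sqrt m\}$.

\begin{definition}
A \emph{search tree} for horizon $T$ is a finite complete binary tree in which every node $v$ carries a string $s_v$ of moves, possibly empty, and a measurable set $X_v\subseteq\X$, such that
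\begin{enumerate}
\item along every branch, the concatenation of the strings is legal and has length at most $T$;
\item the sets $X_v$ are pairwise disjoint.
\end{enumerate}
Let $|v|$ be the distance from $v$ to the root, and let $m_v=\sum_{z\text{ in }s_v}p_z(X_v)$, counting repetitions. The \emph{score} of the tree is $\sum_v2^{-|v|}\varphi(m_v)$. Let $B_T$ be the supremum of the scores. The \emph{effective sample size} is
$$n_T=\left\lceil (T/B_T)^2\right\rceil .$$
\end{definition}

The score is the expected sum of $\varphi(m_v)$ along a uniformly random branch, and the $m_v$ on a branch add up to at most $T$. Hence $B_T\le T$, and by Cauchy--Schwarz
\begin{align}
\label{eq:top}
\text{the top $h$ levels contribute at most }\sqrt{hT}\text{ to the score.}
\end{align}
A single node with the set $\X$ shows that $B_T\ge\sqrt T$. So $1\le n_T\le T$.

A \emph{threshold class} is a class of the form $\{x\mapsto\sign(\theta-\psi(x)):\theta\in\mathbb Z+\frac12\}$ with $\psi:\X\to\mathbb Z$ measurable. Its VC dimension is one.

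\begin{theorem}
\label{thm:main}
Fix an open-loop adversary and a horizon $T$, and let $n=n_T$.
\begin{enumerate}
\item[(i)] Some threshold class $\F$ has $\Val_T(\F)\ge B_T/3$, and the supremum of $\Val_T$ over threshold classes is at least $B_T/2\ge T/(2\sqrt n)$.
\item[(ii)] Every binary class $\F$ of VC dimension $d\ge1$ has $\Val_T(\F)\le C\sqrt d\,B_T\log^2(2n)$.
\item[(iii)] Every class $\F$ has $\displaystyle\frac{\Val_T(\F)}{T}\le C\log^3(2n)\,\frac{\Rad_n(\F)}{n}$.
\end{enumerate}
\end{theorem}

If the supremum defining $B_T$ is not attained, the lower bound in \eqref{eq:intro} is to be read as a supremum over threshold classes, as in (i). By (i) and (ii), the largest regret an adversary can force on classes of a fixed VC dimension is $B_T$, up to the factor $\log^2(2n)$. This is the sense in which $B_T$ ranks adversaries by power. Moreover, if (iii) held for all classes with some $n'$ in place of $n$, then (i) would give $n'\le Cn\log^6(2n')$.

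Part (i) follows from the next lemma, since one can take $\psi$ on $X_v$ to be the rank of $v$.

\begin{lemma}
\label{lem:lower}
Number the nodes of a search tree by integers that increase from left to right, so that each node comes after its left subtree and before its right subtree. If $\psi$ equals the number of $v$ on each $X_v$, then the value of its threshold class is at least half the score.
\end{lemma}

\begin{proof}
The adversary starts at the root. At a node $v$ he plays $s_v$ and computes $S_v=\sum_t\epsilon_t\ind{x_t\in X_v}$ over these rounds. He sets $\sigma_v=\sign(S_v)$, with a fair coin in case of a tie, and moves right if $\sigma_v=1$ and left otherwise. After a leaf he plays a fixed legal continuation. By symmetry he visits $v$ with probability $2^{-|v|}$.

Let $\theta$ be the number of the final leaf $u$ plus $\sigma_u/2$. The corresponding function $f$ equals $\sigma_v$ on $X_v$ for every visited $v$. The signs that enter no $S_v$ affect neither the instances nor $f$, so they contribute zero on average. Hence $\En\sum_t\epsilon_tf(x_t)=\sum_v2^{-|v|}\En|S_v|$, with each expectation on the right conditional on visiting $v$. Now $\En S_v^2=m_v$ and $\En S_v^4\le m_v+3m_v^2$. H\"older's inequality gives $\En|S_v|\ge m_v/\sqrt{1+3m_v}\ge\varphi(m_v)/2$.
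\end{proof}

\begin{remark}
A binary class of infinite Littlestone dimension contains arbitrarily large threshold patterns (see \cite{ALMM19}). So (i) also holds for any such class, for instance half-spaces, after composing it with a suitable feature map.
\end{remark}

\section{Fresh and Stale Instances}
\label{sec:fresh}

We turn to the upper bounds. Fix a strategy in \eqref{eq:value}, and write $B=B_T$, $n=n_T$ and $p_t=p_{z_t}$. Since $\Z$ is countable, all $p_z$ have densities with respect to one measure. We identify measures with their densities and write $|\nu|$ for total mass.

A \emph{selection} is a sequence $A=(A_1,\dots,A_T)$ of random subsets of $\X$ such that $\ind{x\in A_t}$ is a measurable function of $x$, $x_{1:t-1}$ and $\epsilon_{1:t-1}$. Define
$$M(A)=\En\sum_{t=1}^Tp_t(A_t),\qquad R(A)=\En\sup_{f\in\F}\sum_{t=1}^T\epsilon_tf(x_t)\ind{x_t\in A_t}.$$
Then $R(A)\le M(A)$, and $R$ is subadditive when a selection is split into disjoint parts. We will split $A$ into a part with small $M$ and a part with small $R$.

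Fix $\kappa\in[1,n]$ and cut the rounds into consecutive \emph{blocks}. A block ends as soon as its sum of $p_t(A_t)$ reaches $\kappa$, or its length reaches $n$, or $t=T$. Let $j(t)$ be the index of the block containing $t$, which is known before round $t$, and let $J=j(T)$. Put
$$b_j(x)=\sum_{t:\,j(t)=j}p_t(x)\ind{x\in A_t},$$
so that $b_j=0$ for $j=0$ and for $j>J$. By construction,
\begin{align}
\label{eq:blocks}
|b_j|\le2\kappa,\qquad \En J\le1+\frac{M(A)}{\kappa}+\frac Tn .
\end{align}
Let $\mathcal H_i$ be the history of blocks $1,\dots,i-1$. For $1\le i\le j$, define the \emph{forecast}
$$\mu_{i,j}(x)=b_{i-1}(x)+\sum_{k=i}^j\En\left[b_k(x)\mid\mathcal H_i\right].$$
The conditional expectation is an integral over the continuation of the game, so it is jointly measurable. The forecast is known when block $i$ begins.

\begin{definition}
Let $j=j(t)$. A point $x\in A_t$ is \emph{fresh} on round $t$ if
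$$p_t(x)>6^{\,j-i+1}\mu_{i,j}(x)\qquad\text{for all }1\le i\le j,$$
and \emph{stale} otherwise. This splits $A$ into selections $A^{\fresh}$ and $A^{\stale}$.
\end{definition}

A fresh point is unlikely to appear in a run of the game that parted from the present one earlier. Fresh points therefore supply the disjoint sets of a search tree.

\begin{lemma}
\label{lem:fresh}
$M(A^{\fresh})\le3B\sqrt\kappa$.
\end{lemma}

A stale point could have been placed on a list in advance, the length of the list being exponential in the number of blocks of notice. The next lemma shows that such points are easy, however the amount of notice varies from round to round.

Let $\fat_\delta(\F)$ be the largest $d$ for which there are pairs $(x_1,\theta_1),\dots,(x_d,\theta_d)$ such that, for every $s\in\{\pm1\}^d$, some $f\in\F$ has $s_i(f(x_i)-\theta_i)\ge\delta$ for all $i$. Put
$$d_k=\max\{1,\fat_{2^{-k}}(\F)\},\qquad\Dud_L=\sum_{k=1}^L2^{-k}\sqrt{d_k}.$$

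\begin{lemma}[Look-Ahead]
\label{lem:look}
Let $K\ge2$ and $L\ge1$ be integers. Let $(\mathcal K_t)$ be a filtration such that $\epsilon_t$ is $\mathcal K_t$-measurable and independent of $\mathcal K_{t-1}$. Suppose the following are known at time $t-1$ of this filtration:
\begin{itemize}
\item a point $x_t$, a bit $c_t$, and integers $1\le i(t)\le j(t)\le T$, with $j(t)$ nondecreasing in $t$;
\item for every $i\le j(t)$ and $i\le j\le T$, a list $\Lambda_{i,j}$ of at most $K^{j-i+1}$ points of $\X$.
\end{itemize}
Suppose that $x_t\in\Lambda_{i(t),j(t)}$ whenever $c_t=1$. Then, with $N=\sum_tc_t$ and $J=j(T)$,
$$\En\sup_{f\in\F}\sum_{t=1}^Tc_t\epsilon_tf(x_t)\le C\left(2^{-L}\,\En N+\log(K2^L)\,\Dud_L\sqrt{\En N\cdot\En J}\right).$$
\end{lemma}

Rejection sampling produces the lists from the forecasts, and gives the following.

\begin{lemma}
\label{lem:stale}
For every integer $1\le L\le\log_2(2n)$,
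$$R(A^{\stale})\le\frac Tn+C\left(2^{-L}M(A)+\log(2n)\,\Dud_L\sqrt{M(A)\cdot\En J}\right).$$
\end{lemma}

We now split the fresh part again with smaller blocks, and repeat. Every stage turns out to cost about $B$.

\begin{proposition}
\label{prop:fat}
For every class $\F$ and every integer $1\le L\le\log_2(2n)$,
$$\Val_T(\F)\le C\left(2^{-L}T+B\,\Dud_L\log^2(2n)\right).$$
\end{proposition}

\begin{proof}
Let $\kappa_r=4^{-r}(T/B)^2$, and let $\bar r\le\log_4n$ be the last $r$ with $\kappa_r\ge1$. Let $A^0$ select all of $\X$ on every round. For $0\le r\le\bar r$, let $A^{r+1}$ be the fresh part of $A^r$ for the parameter $\kappa_r$. Since $M(A^0)=B\sqrt{\kappa_0}$, Lemma~\ref{lem:fresh} gives
$$M(A^r)\le6B\sqrt{\kappa_r}\qquad(0\le r\le\bar r+1).$$
Both $1$ and $T/n$ are at most $B^2/T=B/\sqrt{\kappa_0}$. So \eqref{eq:blocks} gives $\En J\le8B/\sqrt{\kappa_r}$ at stage $r$, and $M(A^r)\,\En J\le48B^2$. By Lemma~\ref{lem:stale}, the stale part of $A^r$ contributes at most
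$$B+CB\left(2^{-L}\sqrt{\kappa_r}+\Dud_L\log(2n)\right).$$
What remains at the end is $R(A^{\bar r+1})\le M(A^{\bar r+1})\le6B$. Add these bounds, using $B\sum_r\sqrt{\kappa_r}\le2T$ and $\Dud_L\ge1/2$, and take the supremum over strategies.
\end{proof}

Parts (ii) and (iii) of Theorem~\ref{thm:main} follow by choosing $L$. The calculation is in the Appendix.

\section{Constrained and Smoothed Adversaries}
\label{sec:examples}

Call $\F$ \emph{learnable} if $\Val_T(\F)=o(T)$. The hard class in Theorem~\ref{thm:main} depends on $T$, but search trees for different horizons can be merged. This gives a characterization.

\begin{corollary}
\label{cor:learn}
For an open-loop adversary the following are equivalent:
\begin{enumerate}
\item[(a)] every threshold class is learnable;
\item[(b)] $n_T\to\infty$;
\item[(c)] every class with $\Rad_n(\F)=o(n)$ is learnable.
\end{enumerate}
\end{corollary}

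Since the definition of $B_T$ involves only disjoint sets, it is often easy to estimate. Suppose that $p_z\le\mu/\sigma$ for all $z$, where $\mu$ is a probability measure. The $m_v$ on level $j$ then add up to at most $T/\sigma$, so this level contributes at most $\sqrt{2^{-j}T/\sigma}$. Using \eqref{eq:top} for the top $\lceil\log_2(1/\sigma)\rceil$ levels, we get $n_T\ge cT/\log(2/\sigma)$. For VC classes this recovers the rates of \cite{HRS21,BDGR22} up to logarithmic factors.

The next example combines the slowly-changing and the smoothed adversaries of \cite{RST11}.

\begin{proposition}[Slow Drift with Noise]
\label{prop:drift}
Let $\Z=\mathbb Q^D$ and $p_z=\mathcal N(z,I)$. Call a string legal if $\|z_t-z_{t-1}\|_2\le\delta$ for all $t$, where $z_0=0$ and $0<\delta\le1$. Then $n_T\ge c\min\{T,1/\delta\}$ in every dimension $D$, and $n_T\le C\min\{T,1/\delta\}$ once $D$ is large enough in terms of $T$.
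\end{proposition}

Up to logarithmic factors, the regret of a class of VC dimension $d$ is therefore at most $\sqrt{dT}+T\sqrt{d\delta}$, whatever the ambient dimension. In high dimension, thresholds attain this rate for $d=1$.

\section{Adversaries with Feedback}
\label{sec:feedback}

The open-loop assumption entered in one place. The strings of a search tree are found by simulating the game in Lemma~\ref{lem:fresh}, and Lemma~\ref{lem:lower} replays them under different noise. With feedback this is impossible, and the conclusion fails as well.

\begin{theorem}
\label{thm:hierarchy}
For every $d\ge1$ there is a Markov adversary on a countable set $\X$ such that
\begin{enumerate}
\item[(i)] every binary class $\G$ of VC dimension at most $d$ has $\Val_T(\G)\le C\sqrt{dT}$ for all $T$;
\item[(ii)] some binary class $\F$ of VC dimension $d+1$ has $\Val_T(\F)\ge T-1$ for all $T$.
\end{enumerate}
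\end{theorem}

The idea is to make the adversary record each label in a randomized code that classes of low dimension cannot read.

\begin{definition}
Let $Q^+$ and $Q^-$ be two laws of a pair $(u,w)$, on standard Borel spaces, with the same marginal $\pi$ for $w$. Let $\gamma_w^\pm$ be the conditional laws of $u$ given $w$. We call $(Q^+,Q^-)$ a \emph{$(d,\eta)$-code} if every countable family $\mathcal C$ of measurable sets with VC dimension at most $d$ satisfies
$$\En_{w\sim\pi}\sup_{S\in\mathcal C}\left|\gamma_w^+(S)-\gamma_w^-(S)\right|\le\eta .$$
\end{definition}

A sequence of codes $(Q_t^+,Q_t^-)$ defines a Markov adversary. The state on round $t$ is
$$x_t=(w_1,\dots,w_{t-1};u_t),$$
where each $u_t$ is drawn independently from the $u$-marginal of $Q_t^-$. From this state, the action $\pm$ draws $w_t\sim Q_t^\pm(\cdot|u_t)$, appends it, and replaces $u_t$ by $u_{t+1}$. The state determines $t$, so the kernels do not depend on time.

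\begin{lemma}
\label{lem:code}
If $(Q_t^+,Q_t^-)$ is a $(d,t^{-3})$-code for every $t$, then this adversary satisfies part (i) of Theorem~\ref{thm:hierarchy}.
\end{lemma}

\begin{lemma}
\label{lem:poly}
Let $q>d$ be prime, and let $w$ be a uniformly random polynomial of degree at most $d$ over $\mathbb F_q$. Under $Q^+$, let $u$ be uniform on the graph of $w$. Under $Q^-$, let $u$ be uniform on $\mathbb F_q^2$. For every $\eta>0$, this is a $(d,\eta)$-code once $q$ is large enough.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hierarchy}}]
Use the codes of Lemma~\ref{lem:poly}, with $q_t\ge2^t$ so large that Lemma~\ref{lem:code} applies. This gives (i).

For a finite sequence of polynomials $\mathbf w=(w_1,\dots,w_s)$, let $f_{\mathbf w}$ equal $+1$ exactly at the states $(w_1,\dots,w_{t-1};u)$ with $t\le s$ and $u$ on the graph of $w_t$. Let $\F$ consist of these functions. Suppose the adversary draws $w_t$ with the action $\epsilon_t$, and draw $w_T$ in the same way after the game. With $\mathbf w=w_{1:T}$ we have $f_{\mathbf w}(x_t)=\epsilon_t$, except with probability $1/(2q_t)$. So $\Val_T(\F)\ge T-\sum_t1/q_t\ge T-1$.

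Now consider a shattered set, and an $f_{\mathbf w}$ that is positive on all of it. Suppose the set had states from rounds $t<t'$. Any function positive at the later state would share $w_1,\dots,w_t$ with $\mathbf w$, and so would be positive at the earlier state. Thus all the states belong to one round $t$, and their points $u$ lie on the graph of $w_t$. Any $d+1$ of these points determine $w_t$, so a function positive on $d+1$ of the states is positive on all of them. The VC dimension is therefore at most $d+1$, and by (i) it cannot be smaller.
\end{proof}

\subsection{Half-Spaces}

Without memory, half-spaces are learnable whenever all threshold classes are \cite{BK25,BSR26}. By Corollary~\ref{cor:learn}, the same is true for all open-loop adversaries. With feedback it is false. The code below uses points lying just above or just below a hyperplane, an idea that also appears in the separation of sign-rank from discrepancy \cite{HHL20}.

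\begin{proposition}
\label{prop:half}
For every $d\ge1$ there are a Markov adversary satisfying part (i) of Theorem~\ref{thm:hierarchy} and a measurable map $\Psi:\X\to\reals^{2d+5}$ such that the class $\{x\mapsto\sign\inner{\theta,\Psi(x)}:\theta\in\mathbb Q^{2d+5}\}$ has $\Val_T\ge T-1$ for all $T$. Here $\sign(0)=1$.
\end{proposition}

We leave open the problem of characterizing the adversaries with feedback against whom every VC class is learnable.

\appendix
\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:value}}]
Since $|a-y|=1-ay$ for $a\in[-1,1]$ and $y\in\{\pm1\}$, the payoff is $U_T-\sum_ty_t\hat y_t$, where $U_T=\sup_f\sum_ty_tf(x_t)$. Define $U_{t-1}=\sup_{z_t}\En_{x_t}\En_{y_t}U_t$, with $y_t$ a uniform sign.

Labels do not affect which moves are allowed or how instances are drawn. So the two values $U_t^\pm$ of $U_t$ for $y_t=\pm1$ differ by at most $2$. Hence
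$$\inf_{\hat y\in[-1,1]}\max\{U_t^+-\hat y,\ U_t^-+\hat y\}=\tfrac12(U_t^++U_t^-),$$
attained at $\hat y=(U_t^+-U_t^-)/2$. Backward induction gives $\Val_T=U_0$. No strategy, randomized or not, obtains more than $U_0$ in \eqref{eq:value}. Choosing on each round the first nearly optimal move, in an enumeration of the moves, gives measurable strategies that approach $U_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fresh}}]
We build a random search tree with $T$ levels. At the root, simulate the first block of the game. At each of the two children of a node, independently continue that node's simulated history for one more block. The block is empty if the game has ended. Thus a node $v$ with $|v|=j-1$ carries a $j$-th block, and every branch is a copy of the game.

Let $s_v$ be the moves of this block and $b_v$ its measure $b_j$. With $t$ ranging over the block, put
$$E_v=\bigcup_tA_t^{\fresh},\qquad\nu_v(x)=\sum_tp_t(x)\ind{x\in A_t^{\fresh}}.$$
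Then $\nu_v\le b_v$, the measure $\nu_v$ is carried by $E_v$, and $\En\sum_v2^{-|v|}|\nu_v|=M(A^{\fresh})$. By freshness, the forecasts along the branch to $v$ satisfy $\mu_{i,j}\le6^{-(j-i+1)}\nu_v$ on $E_v$. Hence
\begin{align}
\label{eq:small}
\mu_{i,j}(E_v)\le6^{-(j-i+1)}|\nu_v|\qquad(1\le i\le j).
\end{align}
The sets $X_u=E_u\setminus\bigcup\{E_v:v\ne u,\ |v|\ge|u|\}$ are pairwise disjoint, so we have a search tree. Moreover,
\begin{align}
\label{eq:loss}
\sum_u2^{-|u|}\nu_u(X_u)\ \ge\ \sum_u2^{-|u|}|\nu_u|-\sum_v\ \sum_{u\ne v,\ |u|\le|v|}2^{-|u|}b_u(E_v).
\end{align}
Fix $v$ with $|v|=j-1$ and condition on the history of the branch up to and including $v$. This fixes $E_v$. The nodes $u$ in the inner sum are of two kinds.
\begin{itemize}
\item For $2\le i\le j$, one ancestor of $v$ carries block $i-1$. It has weight $2^{2-i}$ and measure $b_{i-1}$.
\item For $2\le i\le k\le j$, there are $2^{k-i}$ nodes that carry a $k$-th block and share exactly the first $i-1$ nodes of their branch with $v$. Their total weight is $2^{1-i}$. For each of them the conditional mean of $b_u$ is $\En[b_k|\mathcal H_i]$.
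\end{itemize}
By \eqref{eq:small}, the conditional mean of the inner sum is therefore at most
$$\sum_{i=2}^j2^{2-i}\mu_{i,j}(E_v)\le2^{-|v|}|\nu_v|\sum_{\ell\ge1}(2/6)^\ell=\tfrac12\,2^{-|v|}|\nu_v| .$$
So the left side of \eqref{eq:loss} has mean at least $M(A^{\fresh})/2$. Finally, $\nu_u(X_u)\le\min\{m_u,2\kappa\}$, which gives $\varphi(m_u)\ge\nu_u(X_u)/\sqrt{2\kappa}$. The mean score is at least $M(A^{\fresh})/(2\sqrt{2\kappa})$, and every score is at most $B$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:look}}]
We may assume $d_L<\infty$. In Steps 1--4 fix $1\le k\le L$. Write $\delta=2^{-k}$, $d=d_k$, $\Theta=\delta\mathbb Z\cap[-1,1]$ and $G=|\Theta|\le2^{k+2}$.

\emph{Step 1: a leave-one-out predictor.} A \emph{query} is a pair $(x,\theta)\in\X\times\Theta$, and an \emph{example} is a query with a sign $s$. The example is \emph{consistent} with $f$ if $s(f(x)-\theta)\ge\delta$.

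For a finite set of queries, consider the sign patterns that make all of them consistent with a single $f\in\F$. These patterns have VC dimension at most $d$. By \cite{HLW94}, the graph joining patterns that differ in one coordinate has an orientation with all out-degrees at most $d$. Fix such an orientation as a function of the set of patterns, with the queries listed in a fixed Borel order.

Given a finite set $S$ of examples and a query, look at the patterns on all the queries involved that agree with $S$. If there is one, let $Q(S;x,\theta)$ be its sign at the query. If there are two, use the head of the edge between them. If there are none, output $+1$. When $S$ is consistent with some $f$, the rule $Q(S;\cdot)$ is correct on $S$. Also, at most $d$ examples of $S$ are predicted wrongly from the remaining ones, since each such error is an outgoing edge.

\emph{Step 2: notes.} An \emph{item} is a tuple $(i,j,a,\theta,s)$ with $1\le i\le j\le T$, $1\le a\le K^{j-i+1}$, $\theta\in\Theta$ and $s\in\{\pm1\}$. It stands for the example formed by the $a$-th entry of $\Lambda_{i,j}$, $\theta$ and $s$, and is ignored if there is no such entry. Its \emph{length} is $j-i+1$, and it is \emph{alive} at the integers $u\in[i,j]$.

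A \emph{note} $W$ is a set of items, and its length is the sum of their lengths. Let $W_u$ be the set of examples given by its items alive at $u$. With $\ell_t=j(t)-i(t)+1$, define
$$h_W(t,\theta)=\frac1{\ell_t}\sum_{u=i(t)}^{j(t)}Q(W_u;x_t,\theta).$$
For fixed $W$ this is $\mathcal K_{t-1}$-measurable, because only lists with $i\le j(t)$ are used.

Let $\mathcal W(J')$ be the set of notes of length at most $24J'd$ whose items all have $j\le J'$. There are at most $2GJ'K^\ell$ such items of length $\ell$. For $\zeta=1/(4KG)$, the sum of $\zeta^{\mathrm{length}(W)}$ over all sets $W$ of these items is
$$\prod_{\text{items}}\left(1+\zeta^{\mathrm{length}}\right)\le\exp\Big(2GJ'\sum_{\ell\ge1}(4G)^{-\ell}\Big)\le e^{J'}.$$
Therefore
\begin{align}
\label{eq:count}
|\mathcal W(J')|\le e^{J'}(4KG)^{24J'd}.
\end{align}

\emph{Step 3: a short note is a weak learner.} Fix an outcome of the whole process and a function $f\in\F$. Let $\mathcal E$ be the set of pairs $e=(t,\theta)$ with $c_t=1$ and $|f(x_t)-\theta|\ge\delta$. Put $s_e=\sign(f(x_t)-\theta)$ and $\ell_e=\ell_t$. Since $x_t\in\Lambda_{i(t),j(t)}$, the example $(x_t,\theta,s_e)$ is represented by an item alive exactly on $[i(t),j(t)]$. We say that $e$ is alive on this interval.

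We claim that for every probability vector $\omega$ on $\mathcal E$, some $W\in\mathcal W(J)$ has
\begin{align}
\label{eq:weak}
\sum_{e}\omega_e\,s_eh_W(e)\ge\tfrac12 .
\end{align}
Let $\Gamma=12Jd$. Sample each $e$ independently with probability $\pi_e=\min\{1,\Gamma\omega_e/\ell_e\}$, and let $W$ consist of the corresponding items. The mean length of $W$ is at most $\Gamma$.

For $e$ alive at $u$, let $I(e,u)$ indicate that $Q$ errs on $e$ when given the examples of the \emph{other} sampled pairs alive at $u$. By Step 1, the sum of $I(e,u)$ over the sampled $e$ alive at $u$ is at most $d$. (A pair whose example is duplicated causes no error.) Since $I(e,u)$ is independent of whether $e$ is sampled,
$$\sum_{e\text{ alive at }u}\pi_e\,\En I(e,u)\le d\qquad(1\le u\le J).$$
The error $\mathrm{err}(e)=(1-s_eh_W(e))/2$ is zero if $e$ is sampled, and is $\ell_e^{-1}\sum_uI(e,u)$ otherwise. If $\pi_e<1$, then $\omega_e/\ell_e=\pi_e/\Gamma$. Hence
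$$\En\sum_e\omega_e\,\mathrm{err}(e)\le\frac1\Gamma\sum_{u=1}^J\ \sum_{e\text{ alive at }u}\pi_e\,\En I(e,u)\le\frac{Jd}{\Gamma}=\frac1{12}.$$
By Markov's inequality, with positive probability the weighted error is at most $1/4$ and the length is at most $2\Gamma$. This proves \eqref{eq:weak}.

\emph{Step 4: a cover.} By the minimax theorem for finite games, there is a distribution on $\mathcal W(J)$ under which $\En\,s_eh_W(e)\ge1/2$ for every $e\in\mathcal E$. Draw $28k$ independent notes from it, and let $H$ be the sum of their functions $h_W$. By Hoeffding's inequality, $s_eH(e)\le0$ has probability at most $e^{-28k/8}\le\delta^2/G$. So for some choice of the notes, at most $\delta^2N$ rounds $t$ have a pair $e=(t,\theta)$ with $s_eH(e)\le0$.

Let $g_t$ be the largest $\theta\in\Theta$ with $H(t,\theta)>0$, or $-1$ if there is none. On all other rounds with $c_t=1$, the function $H(t,\cdot)$ is positive for $\theta\le f(x_t)-\delta$ and negative for $\theta\ge f(x_t)+\delta$. There $|g_t-f(x_t)|\le2\delta$. It follows that
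\begin{align}
\label{eq:approx}
\sum_tc_t(g_t-f(x_t))^2\le8\cdot4^{-k}N .
\end{align}

Let $\mathcal A_k$ be the set of indices $\alpha=(J',W^1,\dots,W^{28k})$ with $1\le J'\le T$ and all notes in $\mathcal W(J')$. This set is not random, and each $\alpha$ defines a predictable process $g^\alpha$ as above. Put $\rho(\alpha)=J'\log2+28k\log|\mathcal W(J')|$, so that $\sum_{\alpha\in\mathcal A_k}e^{-\rho(\alpha)}\le1$. Write $\lambda=\log(K2^L)$. By \eqref{eq:count}, for every outcome and every $f$ there is $\alpha\in\mathcal A_k$ that satisfies \eqref{eq:approx} and has $\rho(\alpha)\le CJd_k\lambda^2$.

\emph{Step 5: chaining.} Let $\mathcal A_0$ consist of the zero process, with $\rho=0$. It satisfies \eqref{eq:approx} for $k=0$. For constants $\eta_k>0$, and with $\Delta_t=c_t(g_t^\alpha-g_t^{\alpha'})$, define
$$Y_k=\max_{\alpha\in\mathcal A_k,\ \alpha'\in\mathcal A_{k-1}}\left[\sum_t\epsilon_t\Delta_t-\frac{\eta_k}2\sum_t\Delta_t^2-\frac{\rho(\alpha)+\rho(\alpha')}{\eta_k}\right].$$
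For predictable $\Delta$ we have $\En\exp(\eta\sum_t\epsilon_t\Delta_t-\frac{\eta^2}2\sum_t\Delta_t^2)\le1$. Hence $\En e^{\eta_kY_k}\le1$, and so $\En Y_k\le0$.

Expand each $f$ along its approximations at levels $0,\dots,L$. By \eqref{eq:approx}, the $k$-th increment has $\sum_t\Delta_t^2\le72\cdot4^{-k}N$, and the remainder has $\ell_1$ norm at most $3\cdot2^{-L}N$. Since $d_{k-1}\le d_k$, for every outcome
$$\sup_{f\in\F}\sum_tc_t\epsilon_tf(x_t)\le3\cdot2^{-L}N+\sum_{k=1}^L\left(Y_k+36\,\eta_k4^{-k}N+\frac{CJd_k\lambda^2}{\eta_k}\right).$$
Take expectations and optimize each $\eta_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stale}}]
On a round $t$ of block $j$, partition $A_t^{\stale}$ into sets $A_{t,i}$ according to the least $i$ with $p_t(x)\le6^\ell\mu_{i,j}(x)$. Here and below $\ell=j-i+1$.

We generate the game in a different way. When block $i$ begins, draw for every $j\in[i,T]$ and $r\in[1,n]$ an independent infinite i.i.d.\ sequence from $\mu_{i,j}/|\mu_{i,j}|$, using any law if $\mu_{i,j}=0$. Suppose $t$ is the $r$-th round of block $j$. Choose the index $i\le j$ with probability $p_t(A_{t,i})$. If $i$ is chosen, scan the sequence $(i,j,r)$, accept an entry $x$ with probability
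$$\frac{p_t(x)\ind{x\in A_{t,i}}}{6^\ell\mu_{i,j}(x)}\le1,$$
and let $x_t$ be the first accepted entry. With the remaining probability, draw $x_t$ from $p_t$ conditioned on the complement of $A_t^{\stale}$. Then draw $\epsilon_t$ independently.

The sequence $(i,j,r)$ is not consulted on any earlier round. Given $x_{1:t-1}$ and $\epsilon_{1:t-1}$, it is therefore still i.i.d.\ with the same law. So $x_t$ has conditional law $p_t$, and the law of the game is unchanged.

Given the choice of $i$, the mean number of entries scanned is $6^\ell|\mu_{i,j}|/p_t(A_{t,i})$. By \eqref{eq:blocks}, $|\mu_{i,j}|\le2\kappa(\ell+1)\le2n2^\ell$. By Markov's inequality, the probability that $i$ is chosen and more than $2n^224^\ell$ entries are scanned is at most $2^{-\ell}/n$. The expected number of rounds with such an overflow is thus at most $T/n$.

Let $\Lambda_{i,j}$ consist of the first $2n^224^\ell$ entries of each of the $n$ sequences $(i,j,r)$. Its size is at most $K^\ell$ for $K=48n^3$. If $x_t$ is stale and there is no overflow, set $c_t=1$ and let $i(t)$ be the chosen index. Otherwise set $c_t=0$ and $i(t)=j(t)$. Let $\mathcal K_{t-1}$ be generated by everything drawn before $\epsilon_t$. Lemma~\ref{lem:look} now applies, with $\En N\le M(A)$ and $\log(K2^L)\le C\log(2n)$.
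\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}, parts (ii) and (iii)}]
For (ii), $d_k=d$ for all $k$, so $\Dud_L\le\sqrt d$. Take $L=\lfloor\log_2(2n)\rfloor$ in Proposition~\ref{prop:fat}, and note that $2^{-L}T\le T/n\le B$.

For (iii), subtracting a fixed function from all of $\F$ changes neither \eqref{eq:value} nor $\Rad_n$, and both scale linearly with $\F$. Both vanish if $\F$ is a singleton. Otherwise, subtract $(\sup_ff+\inf_ff)/2$ and rescale so that $\sup_x(\sup_ff(x)-\inf_ff(x))=2$. The class still takes values in $[-1,1]$.

Let $\varrho=\Rad_n(\F)/n$. Repeating one point $n$ times and using Khintchine's inequality gives $\varrho\ge1/\sqrt{2n}$. If $\fat_\delta(\F)\ge d'$ with $1\le d'\le n$, repeating each of $d'$ shattered points $\lfloor n/d'\rfloor$ times gives $\Rad_n(\F)\ge\delta\sqrt{nd'}/2$. Therefore
\begin{align}
\label{eq:fatrad}
\min\{\fat_\delta(\F),n\}\le4n\varrho^2/\delta^2 .
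\end{align}
If $\varrho\ge1/4$, the claim follows from $\Val_T\le T$. Otherwise let $L\ge1$ be the largest integer with $2^{-L}>2\varrho$. Then $2^L\le\sqrt n$ and $2^{-L}\le4\varrho$. For $\delta=2^{-k}$ with $k\le L$, the right side of \eqref{eq:fatrad} lies in $[1,n)$, so $2^{-k}\sqrt{d_k}\le2\varrho\sqrt n$. Hence $\Dud_L\le C\varrho\sqrt n\log(2n)$. Since $B\sqrt n\le\sqrt2\,T$, Proposition~\ref{prop:fat} gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:learn}}]
Clearly (c) implies (a). If $\Rad_n(\F)=o(n)$, then all $d_k$ are finite by \eqref{eq:fatrad}, whose proof did not use the rescaling. Under (b), Proposition~\ref{prop:fat} gives $\limsup_T\Val_T/T\le C2^{-L}$ for every $L$. So (b) implies (c).

Suppose (b) fails, so that $B_T>\beta T$ for some $\beta>0$ and infinitely many $T$. We claim that for every finite measure $\pi$ there are arbitrarily large $T$ with a search tree of score at least $\beta T/2$ whose sets have total $\pi$-measure at most $1$.

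Choose $h$ with $2^{-h}|\pi|\le\beta/4$. Then choose $T$ with $\sqrt{hT}\le\beta T/4$ and a tree of score greater than $\beta T$. Take the subtree at a uniformly random node of level $h$, and prepend the strings of its ancestors to the string of its root. By \eqref{eq:top}, its mean score exceeds $3\beta T/4$. By disjointness, its sets have measure greater than $1$ with probability at most $\beta/4$. As scores are at most $T$, the claim follows.

Now choose trees for horizons $T_1<T_2<\cdots$ in turn. For the $k$-th, let $\pi$ be $2^k$ times the sum of $p_z$ over all occurrences of moves in the earlier trees. Remove from the sets of each tree the sets of all later trees. Since $\varphi$ is $1$-Lipschitz, each score drops by at most $1$. All the sets are now disjoint, so a single $\psi$ can number the nodes tree after tree. By Lemma~\ref{lem:lower}, its threshold class has $\Val_{T_k}\ge\beta T_k/4-1$ for all $k$. Thus (a) fails.
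\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:drift}}]
Cut the rounds into windows of length at most $\ell=\min\{T,\lfloor1/\delta\rfloor\}$, using at most $2T/\ell$ windows. Since $\varphi(m)\le\sqrt m$ and the square root is subadditive, we may bound the score window by window.

Condition on the node $v_0$ at which a random branch plays the first round of the window, and let $z$ be that move. Every later move $z'$ in the window has $\|z'-z\|_2\le1$. By Cauchy--Schwarz, $p_{z'}(S)\le\sqrt{e\,p_z(S)}$ for every $S$. The $2^j$ nodes lying $j$ levels below $v_0$ have disjoint sets. So the part of $m_v$ due to the window averages at most $\ell\sqrt{e2^{-j}}$ over these nodes. The window thus contributes at most $\sum_{j\ge0}\sqrt\ell\,(e2^{-j})^{1/4}\le C\sqrt\ell$. Hence $B_T\le CT/\sqrt\ell$.

For the converse, let $\ell'=\lceil6/\delta\rceil$. If $T<2\ell'$, use $n_T\le T$. Otherwise take a tree with $\lfloor T/(2\ell')\rfloor$ levels, and give each node $v$ its own coordinate vector $e_v$. The string $s_v$ moves by $6e_v$ in $\ell'$ equal steps, reaching a point $z_v$, and then rests there for $\ell'$ rounds. Let $X_v$ be the open Voronoi cell of $z_v$.

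At most $3\cdot2^{k-1}$ nodes are at tree distance $k$ from $v$, and their points are at Euclidean distance $6\sqrt k$ from $z_v$. Hence $p_{z_v}(X_v)\ge1-\sum_{k\ge1}3\cdot2^{k-1}e^{-9k/2}\ge1/2$. So $m_v\ge\ell'/2$, and $B_T\ge cT\sqrt\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:code}}]
Fix a strategy and a class $\G$. View the game as a sequence of triples $(u_t,\epsilon_t,w_t)$, with an arbitrary action for $w_T$. Let $s=\lceil\sqrt T\rceil$. The first $s$ rounds contribute at most $s$ to \eqref{eq:value}. We condition on them and consider $t>s$.

\emph{Step 1: drawing $w_t$ first.} Fix the earlier triples, write $\eta=t^{-3}$, and drop the index $t$. Let $h_\epsilon(u)\in\{0,1\}$ indicate that the strategy takes the action $+$ after seeing $(u,\epsilon)$. Define a measure on pairs $(u,\epsilon)$ by
$$k_w(du,\epsilon)=\tfrac12\left[h_\epsilon(u)\gamma_w^+(du)+(1-h_\epsilon(u))\gamma_w^-(du)\right].$$
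Its total mass is $Z_w=1+\frac12\sum_\epsilon(\gamma_w^+-\gamma_w^-)(h_\epsilon)$.

Apply the code property to families of one set. It gives $\En_\pi|Z_w-1|\le\eta$. It also shows that the $u$-marginals of $Q^+$ and $Q^-$ are within $2\eta$ in $L_1$. So the true law of the next triple is within $2\eta$ of $\pi(dw)k_w(du,\epsilon)$ in $L_1$.

Let $\tilde k_w=k_w/Z_w$ if $Z_w\ge1/2$. Otherwise let $\tilde k_w$ be the product of $\gamma_w^-$ and a uniform sign. In both cases $\|\tilde k_w-k_w\|_1\le3|Z_w-1|$. Replace the true step by $\pi(dw)\tilde k_w(du,\epsilon)$ on every round $t>s$. This changes the law of the game by at most $\sum_{t>s}5t^{-3}\le3/T$ in $L_1$, and so changes the expected supremum by at most $3$.

We work with the new process from now on. In it the $w_t$ are independent and can all be drawn in advance. Let $\xi_t=(u_t,\epsilon_t)$, and let $y_t(\xi_t)$ be the vector $(\epsilon_tg(w_{1:t-1};u_t))_{g\in\G}$. Let $\bar y_t$ be its mean under $\tilde k_{w_t}$.

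\emph{Step 2: the means.} If $Z_w<1/2$, then $\bar y_t=0$. Otherwise, viewing $g$ as a function of $u$,
$$\bar y_t(g)=\frac1{2Z_w}\sum_\epsilon\epsilon\,(\gamma_w^+-\gamma_w^-)(gh_\epsilon).$$
Here $gh_\epsilon=\ind{g=1,h_\epsilon=1}-\ind{g=-1,h_\epsilon=1}$. As $g$ varies, each of the four resulting families of sets has VC dimension at most $d$ and is determined by the earlier triples. Since $w_t$ is independent of those triples, $\En\sup_g|\bar y_t(g)|\le4t^{-3}$. These bounds are summable.

\emph{Step 3: the fluctuations.} Condition on all the $w_t$. Let $\rho_t$ be the product of $(\gamma_{w_t}^++\gamma_{w_t}^-)/2$ and a uniform sign. This law is now fixed, and $\tilde k_{w_t}\le4\rho_t$ whatever the past.

Let $\Phi$ be a convex function, and put $\Phi_0(y)=\frac12(\Phi(y)+\Phi(-y))-\Phi(0)$. Then $\Phi_0\ge0$ and $16\Phi_0(y)\le\Phi_0(16y)$. Let $\xi,\tilde\xi\sim\tilde k_{w_t}$ and $\xi',\xi''\sim\rho_t$ be independent. By Jensen's inequality and symmetry,
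\begin{align*}
\En\Phi(y_t(\xi)-\bar y_t)&\le\Phi(0)+\En\Phi_0(y_t(\xi)-y_t(\tilde\xi))\\
&\le\Phi(0)+16\,\En\Phi_0(y_t(\xi')-y_t(\xi''))\ \le\ \En\Phi\big(16(y_t(\xi')-y_t(\xi''))\big).
\end{align*}
Apply this for $t=T,T-1,\dots,s+1$. At each step, $\Phi$ is the supremum over $g$ of the whole sum, as a function of its $t$-th term, averaged over the terms already replaced. Those terms are independent of the past. We obtain
$$\En\sup_g\sum_{t>s}(y_t(\xi_t)-\bar y_t)(g)\le16\,\En\sup_g\sum_{t>s}(y_t(\xi_t')-y_t(\xi_t''))(g)\le32\,\Rad_T(\G)\le C\sqrt{dT}.$$
The second inequality holds because, under $\rho_t$, the signs are uniform and independent of the points.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:poly}}]
Write $\gamma_w$ for the uniform law on the graph of $w$, and $\gamma$ for the uniform law on the plane. Fix $\beta\in(0,1)$ and put $\delta=\min\{\beta^2/(2d),\ \beta^{d+2}/(2c_d)\}$.

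We first show that if $\gamma(E)\le\delta$, then at most $2\delta q/\beta$ polynomials have $\gamma_w(E)\ge\beta$. This is the argument of the Johnson bound in coding theory. Suppose there are $M\ge1$ such polynomials. Mark $a=\lceil\beta q\rceil$ points of $E$ on each graph, and let $n_u$ count the marks on $u$. Two graphs share at most $d$ points, so
$$(Ma)^2\le|E|\sum_un_u^2\le\delta q^2(Ma+M^2d).$$
Since $\delta dq^2\le a^2/2$, we get $M\le2\delta q^2/a\le2\delta q/\beta$.

Now let $\mathcal C$ have VC dimension at most $d$. Take covers $\mathcal C_1$ and $\mathcal C_0$ of $\mathcal C$ in $L_1(\gamma)$, with radii $\beta/q$ and $\delta$. Assign to each $S\in\mathcal C$ a nearest $S_1\in\mathcal C_1$, and to each $S_1$ a nearest $S_0\in\mathcal C_0$. We bound the three resulting pieces.
\begin{itemize}
\item The set $S\triangle S_1$ has at most $\beta q$ points. Its measure is at most $\beta$ under $\gamma$ and under every $\gamma_w$.
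\item We have $\gamma(S_1\triangle S_0)\le\delta\le\beta$. There are $q^{d+1}$ polynomials, so the probability that $\gamma_w(S_1\triangle S_0)\ge\beta$ for some $S_1$ is at most $c_d(q/\beta)^d\cdot(2\delta q/\beta)\cdot q^{-(d+1)}\le\beta$.
\item The values of $w$ are uniform and pairwise independent. So $\En|\gamma_w(S_0)-\gamma(S_0)|\le q^{-1/2}$ for each $S_0$.
\end{itemize}
Altogether, $\En\sup_S|\gamma_w(S)-\gamma(S)|\le5\beta+c_d\delta^{-d}q^{-1/2}$, uniformly in $\mathcal C$. Choose $\beta$ small and then $q$ large.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:half}}]
Let $k\in\{d+1,d+2\}$ be even, and let $D=2k$. Let $w,a\sim\mathcal N(0,I_D)$ and $v\sim\mathrm{Unif}[1,2]$ be independent. For $r\in(0,1]$, let $Q^\pm$ be the law of $(u,w)$, where $u=(a,b)$ and $b=\inner{a,w}\mp rv$. Given $u$, the vector $w$ is a standard Gaussian conditioned on $\pm(\inner{a,w}-b)\in[r,2r]$. We show that this is a $(d,\eta)$-code for small $r$. Below, $C_d$ depends only on $d$.

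\emph{One set.} For a fixed $S$, put
$$F_a(s)=-\int_1^2\int_{s-rv}^{s+rv}\ind{(a,y)\in S}\,dy\,dv .$$
This function is continuously differentiable, with $|F_a|\le3r$ and $|F_a'|\le1$. We have $\Delta_S(w):=\gamma_w^+(S)-\gamma_w^-(S)=\En_aF_a'(\inner{a,w})$.

Let $a_1,\dots,a_k$ be independent copies of $a$, and let $a_1^*,\dots,a_k^*$ be the dual basis of their span. Differentiating $\prod_iF_{a_i}(\inner{a_i,w})$ once in each direction $a_i^*$ gives $\prod_iF'_{a_i}(\inner{a_i,w})$. Integrating by parts against the Gaussian density of $w$, we get
$$\En_w\Delta_S(w)^k=\En_{a_{1:k}}\En_w\prod_{i=1}^kF'_{a_i}(\inner{a_i,w})\le C_d\,r^k\,\En\prod_{i=1}^k\|a_i^*\|\le C_d\,r^k\,\En\|a_1^*\|^k .$$
Now $\|a_1^*\|^{-2}$ is the squared distance from $a_1$ to the span of the others. It is chi-squared with $k+1$ degrees of freedom, so the last expectation is finite. Hence $\En\Delta_S^k\le C_dr^k$.

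\emph{A family of sets.} Fix $\beta\in(0,1)$, and choose $M\ge1$ with $Q^\pm(|b|>M)\le\beta$ for all $r\le1$. On $\{|b|\le M\}$, each $\gamma_w^\pm$ has density at most $2M/r$ with respect to $\mathcal N(0,I_D)\times\mathrm{Unif}[-M,M]$. Cover $\mathcal C$ in $L_1$ of this measure with radius $\beta r/(2M)$. Since $k$ is even,
$$\En\sup_{S\in\mathcal C}|\Delta_S|\le4\beta+\left(c_d\Big(\frac{2M}{\beta r}\Big)^dC_dr^k\right)^{1/k}.$$
As $k>d$, the last term tends to zero with $r$, uniformly in $\mathcal C$. So we can choose $r_t$ to give a $(d,t^{-3})$-code for each $t$, and Lemma~\ref{lem:code} applies.

\emph{The half-space.} Let the adversary draw $w_t$ with the action $\epsilon_t$, and write $u_t=(a_t,b_t)$. Then $\epsilon_t(\inner{a_t,w_t}-b_t)\ge r_t$. Put $s_1=1$, and choose $s_2,s_3,\dots>0$ in turn, so small that
$$P\left(s_i|\inner{a_t,w_i}|\ge2^{t-i}s_tr_t\right)\le4^{-i}\qquad\text{for all }t<i .$$
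Let $\theta_t=\sum_{i\le t}s_iw_i$, and define $\Psi(x_t)=(a_t,\ \inner{a_t,\theta_{t-1}}+s_tb_t)\in\reals^{D+1}$. This is a function of the state, and we pad it with zeros if $D+1<2d+5$. Then
$$\epsilon_t\inner{(\theta_T,-1),\Psi(x_t)}\ge s_tr_t-\sum_{t<i\le T}s_i|\inner{a_t,w_i}|,$$
which is positive except with probability $4^{-t}/3$. Strict inequalities survive a small rational perturbation of $\theta_T$. By Lemma~\ref{lem:value}, $\Val_T\ge T-2\sum_t4^{-t}/3\ge T-1$.
\end{proof}

\end{document}
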